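\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Gc}{\mathrm{Gc}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\It}{\mathrm{It}}

\title{How Much Do Bilevel Optimizers Benefit from a Small Response Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The response Jacobian measures how strongly the inner solution of a bilevel problem reacts to the outer variable. Ji, Liu, Liang and Ying observed that short inner loops cause little error when this Jacobian is small, and that a loop of Hessian-vector products can save gradient evaluations. We determine how far both effects go. Let $\kappa$ be the inner condition number, let $J\in(0,\kappa]$ bound the response Jacobian, and let $\epsilon$ be below an explicit polynomial threshold. To reach $\|\nabla\Phi\|^2\le\epsilon$, every deterministic algorithm needs
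$\Omega(\kappa(1+J)^2/\epsilon)$ outer iterations,
$\Omega((1+\kappa J(1+J))/\epsilon)$ gradients, and
$\Omega((\kappa+\kappa^{3/2}J(1+J))/\epsilon)$ gradients and matrix-vector products together.
The gradient bound holds for any dimension-free budget of products. A lazy form of approximate implicit differentiation attains all three bounds at once, without logarithmic factors. Thus the cost of the loops can be amortized to a constant per outer iteration exactly when $J=\mathcal O(\kappa^{-1/2})$, and the gradient complexity is that of single-level optimization exactly when $J=\mathcal O(\kappa^{-1})$. One factor of $\kappa$ in the total cost remains for every $J>0$.
\end{abstract}

\section{Introduction}
Meta-learning and hyperparameter optimization are commonly modeled by the bilevel problem
\begin{align}\label{eq:obj}
\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x))\quad\mbox{s.t.}\quad y^*(x)=\argmin_{y\in\mathbb R^q}g(x,y).
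\end{align}
We study the case where $f$ and $g$ are $L$-smooth, $g(x,\cdot)$ is $\mu$-strongly convex, and $\Phi$ may be nonconvex. We write $\kappa=L/\mu$ and look for a point with $\|\nabla\Phi(x)\|^2\le\epsilon$. All rates quoted below are converted to this squared-norm criterion.

The standard optimizers use approximate implicit differentiation (AID) or iterative differentiation (ITD). In each outer iteration they spend $N$ steps on the inner problem and $Q$ steps on a linear system. \citet{ji2022loops} analyzed all choices of $N$ and $Q$, counting gradients ($\Gc$) and Jacobian- and Hessian-vector products ($\MV$) separately. Their best implementations take $\mathcal O(\kappa^3\epsilon^{-1})$ outer iterations, with $\Gc$ and $\MV$ both $\widetilde{\mathcal O}(\kappa^4\epsilon^{-1})$. For the total number of calls, the best bounds we know in the literature are $\widetilde{\mathcal O}(\kappa^{7/2}\epsilon^{-1})$ and $\Omega(\kappa^{5/2}\epsilon^{-1})$ \citep{chen2026condition}.

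Two observations of \citet{ji2022loops} are not captured by these total counts. The first concerns the \emph{response Jacobian} $\partial y^*(x)/\partial x$. Its norm can be as large as $\kappa$, but they point out that it is very small in some deep learning applications, and that ITD with constant $N$ then has a small, though non-vanishing, error. The second is that the $Q$-loop lowers their upper bound on $\Gc$. These observations raise two questions. How small must the response Jacobian be for the loops to stop mattering when a vanishing error is required? And how many gradients can be replaced by products? Table~\ref{tab:main} answers both.

\begin{table}[t]
\renewcommand{\arraystretch}{1.35}
\centering
\caption{Complexities divided by $\epsilon^{-1}$ when $\|\partial y^*/\partial x\|\le J$. $\It$: number of outer iterations. The earlier bounds place no restriction on the response Jacobian, which corresponds to $J=\kappa$. The last four rows hold for deterministic algorithms in the accuracy range \eqref{eq:range}.}
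\label{tab:main}
\vspace{0.2cm}
\begin{tabular}{|c|c|c|c|c|}\hline
\textbf{Result} & $J$ & $\It$ & $\Gc$ & $\Gc+\MV$\\\hline
\citet{ji2022loops} & $\kappa$ & $\mathcal O(\kappa^3)$ & $\widetilde{\mathcal O}(\kappa^4)$ & $\widetilde{\mathcal O}(\kappa^4)$\\\hline
\citet{chen2026condition} & $\kappa$ & -- & $\widetilde{\mathcal O}(\kappa^{7/2})$ & $\widetilde{\mathcal O}(\kappa^{7/2})$, $\Omega(\kappa^{5/2})$\\\hline\hline
This paper & $(0,\kappa^{-1}]$ & $\Theta(\kappa)$ & $\Theta(1)$ & $\Theta(\kappa)$\\\hline
This paper & $[\kappa^{-1},\kappa^{-1/2}]$ & $\Theta(\kappa)$ & $\Theta(\kappa J)$ & $\Theta(\kappa)$\\\hline
This paper & $[\kappa^{-1/2},1]$ & $\Theta(\kappa)$ & $\Theta(\kappa J)$ & $\Theta(\kappa^{3/2}J)$\\\hline
This paper & $[1,\kappa]$ & $\Theta(\kappa J^2)$ & $\Theta(\kappa J^2)$ & $\Theta(\kappa^{3/2}J^2)$\\\hline
\end{tabular}
\end{table}

\begin{itemize}
\item Our main contribution is a lower bound for each of the three measures and every $J$ (Theorem~\ref{th:lower}). It applies to all deterministic algorithms, and hence to AID and ITD with any loop lengths, stepsizes, momentum or warm starts.
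\item Our second contribution is one algorithm that matches the three bounds simultaneously (Theorem~\ref{th:upper}). Even with no restriction on the response Jacobian, it needs only $\mathcal O(\kappa^3\epsilon^{-1})$ gradients.
\end{itemize}

The lower bound faces two technical obstacles. First, with a quadratic inner function and $J\le1$, the function $\Phi$ is $\mathcal O(L)$-smooth, so the quadratic instances of \citet{chen2026condition} cannot give the factor $\kappa$ in $\It$. The hard nonconvex function has to sit inside $g$, whose Hessian must remain Lipschitz. We build a chain that becomes smoother as $y$ moves away from $y^*(x)$, and that reveals no future coordinates at any level of smoothing. Second, the inner problem must delay the algorithm although $y^*$ hardly moves. We achieve this with a masking term. It vanishes at $y=y^*(x)$, but cancels the next useful partial derivative until the algorithm has spent $\Omega(\sqrt\kappa)$ calls on the inner problem.

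\section{Algorithms}
For $v\in\mathbb R^q$, define
\begin{align*}
\Lambda_x(x,y,v)=\nabla_xf(x,y)-\nabla_x\nabla_yg(x,y)v,\qquad
\Lambda_y(x,y,v)=\nabla_yf(x,y)-\nabla_y^2g(x,y)v.
\end{align*}
At every outer iterate, AID moves $y$ toward $y^*(x)$, reduces the residual $\Lambda_y$, and uses $\Lambda_x$ as its hypergradient estimate. Algorithm~\ref{alg:lazy} differs in three ways. It refreshes $(y,v)$ only every $P_1$ iterations. It reuses $\nabla_xf$ for up to $P_2$ iterations. Finally, it replaces the $N$-loop by one inexact Newton step, so that both loops consist of products only.

The loops apply a polynomial $\Pi$ of degree less than $Q=\lceil2\sqrt\kappa\rceil$ with
\begin{align}\label{eq:cheb}
|1-t\,\Pi(t)|\le\tfrac18\qquad\text{for all }t\in[\mu,L].
\end{align}
Chebyshev iteration provides one, since its error on $[\mu,L]$ is at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^Q\le2e^{-4}$.

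\begin{algorithm}[t]
\caption{Lazy AID}\label{alg:lazy}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} step length $\beta$, periods $P_1,P_2$, $x_0=0$, and a pair $(y,v)$ satisfying \eqref{eq:accurate} at $x_0$.
\FOR{$k=0,1,2,\dots$}
\IF{$k>0$ and $P_1$ divides $k$}
\STATE $y\leftarrow y-\Pi(\nabla_y^2g(x_k,y))\,\nabla_yg(x_k,y)$
\STATE $v\leftarrow v+\Pi(\nabla_y^2g(x_k,y))\,\Lambda_y(x_k,y,v)$ \quad (with the new $y$)
\ENDIF
\STATE If $P_1$ or $P_2$ divides $k$, set $\hat f_x\leftarrow\nabla_xf(x_k,y)$
\STATE Compute $\widehat\nabla\Phi(x_k)=\hat f_x-\nabla_x\nabla_yg(x_k,y)v$
\STATE If $\|\widehat\nabla\Phi(x_k)\|\le\frac78\sqrt\epsilon$, return $x_k$
\STATE Update $x_{k+1}=x_k-\beta\,\widehat\nabla\Phi(x_k)/\|\widehat\nabla\Phi(x_k)\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Definitions and Assumptions}
The first four assumptions are those of \citet{ji2022loops}. Lipschitz conditions refer to the joint variable $(x,y)$, and norms of derivatives are operator norms.
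\begin{assum}\label{as:1} For every $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex.\end{assum}
\begin{assum} The maps $\nabla f$ and $\nabla g$ are $L$-Lipschitz.\end{assum}
\begin{assum} The maps $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are $\rho$-Lipschitz.\end{assum}
\begin{assum} For every $x$, $\|\nabla_yf(x,y^*(x))\|\le M$.\end{assum}
The response Jacobian is $\frac{\partial y^*(x)}{\partial x}=-\nabla_x\nabla_yg\,(\nabla_y^2g)^{-1}$, evaluated at $(x,y^*(x))$. The next assumption therefore holds automatically with $J=\kappa$.
\begin{assum}\label{as:5} For every $x$, $\|\frac{\partial y^*(x)}{\partial x}\|\le J$, where $0<J\le\kappa$.\end{assum}

\begin{definition}
The class $\mathcal P(\kappa,J)$ consists of the problems, in all dimensions, that satisfy Assumptions~\ref{as:1}--\ref{as:5} with $L=\rho=M=1$ and $\mu=1/\kappa$, and have $\Phi(0)-\inf\Phi\le1$ and $\|y^*(0)\|\le1$.
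\end{definition}

\begin{definition}\label{def:oracle}
A \emph{gradient call} at $(x,y)$ returns the value and full gradient of $f$ or of $g$. A \emph{product call} at $(x,y,v)$ returns $\nabla_y^2g(x,y)v$ or $\nabla_x\nabla_yg(x,y)v$. For an algorithm that returns a point with $\|\nabla\Phi\|^2\le\epsilon$ on every problem of a class, $\Gc(\epsilon)$ and $\MV(\epsilon)$ are its worst-case numbers of gradient and product calls. $\It(\epsilon)$ is the worst-case number of distinct values of $x$ in its calls.
\end{definition}

\section{Convergence Analysis of Lazy AID}
We state the upper bound for general constants. Let $\ell=L+\rho M/\mu$.
\begin{theorem}\label{th:upper}
Suppose Assumptions~\ref{as:1}--\ref{as:5} hold, $\Phi(0)-\inf\Phi\le\Delta$, $\|y^*(0)\|\le D_0$ and $\epsilon\le J^2M^2$. Choose
\[
\beta=\frac{\sqrt\epsilon}{64\ell(1+J)^2},\qquad P_1=\Big\lfloor1+\frac1J\Big\rfloor,\qquad P_2=\Big\lfloor\frac{\ell(1+J)^2}{L}\Big\rfloor.
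\]
Then Algorithm~\ref{alg:lazy} returns a point with $\|\nabla\Phi\|^2\le\epsilon$. It has $\It(\epsilon)\le1+128\ell(1+J)^2\Delta/\epsilon$ and
\[
\Gc(\epsilon)=\mathcal O\Big(\frac{(L+\ell J(1+J))\Delta}{\epsilon}+N_0\Big),\qquad
\MV(\epsilon)=\mathcal O\Big(\frac{\ell(1+\sqrt\kappa J(1+J))\Delta}{\epsilon}+N_0\Big),
\]
where $N_0=\sqrt\kappa\ln\big(2+(\kappa\ell(1+J)D_0+JM)/\sqrt\epsilon\big)$ accounts for the initialization.
\end{theorem}
Both $y$ and $v$ can be reused for about $1/J$ iterations, but for different reasons. The target of $y$ moves at speed at most $J$. The residual of the linear system can change quickly, but it enters the hypergradient error multiplied by $J$.

\section{Lower Bounds for All Implementations}
\subsection{Lower Bound and Optimal Complexity}
\begin{theorem}[{\bf Lower Bound}]\label{th:lower}
There is a numerical constant $c>0$ with the following property. Let $\kappa\ge81$, $0<J\le\kappa$ and
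\begin{align}\label{eq:range}
0<\sqrt\epsilon\le c\min\{J\kappa^{-1},\kappa^{-2}\}.
\end{align}
Every deterministic algorithm for $\mathcal P(\kappa,J)$ with $\Gc(\epsilon)+\MV(\epsilon)<\infty$ satisfies
\[
\It(\epsilon)\ge\frac{c\,\kappa(1+J)^2}{\epsilon},\qquad
\Gc(\epsilon)\ge\frac{c\,(1+\kappa J(1+J))}{\epsilon},\qquad
\Gc(\epsilon)+\MV(\epsilon)\ge\frac{c\,(\kappa+\kappa^{3/2}J(1+J))}{\epsilon}.
\]
\end{theorem}
We bound $\Gc+\MV$ rather than $\MV$ because a product can be approximated by a difference of two gradients. On $\mathcal P(\kappa,J)$ we have $\ell=1+\kappa$, and \eqref{eq:range} gives $\epsilon\le J^2$ and $N_0=\mathcal O(1/\epsilon)$. The two theorems therefore match.
\begin{corollary}\label{co:tight}
In the setting of Theorem~\ref{th:lower}, Algorithm~\ref{alg:lazy} attains all three lower bounds up to numerical constants.
\end{corollary}

\subsection{Comparison among the Four Regimes}
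\noindent{\bf When loops are needed.} The ratio of the optimal total cost to the optimal number of outer iterations is $\Theta(1+\sqrt\kappa\min\{J,1\})$. A method with $\mathcal O(1)$ calls per outer iteration can thus have the optimal number of iterations only if $J=\mathcal O(\kappa^{-1/2})$. In that range Algorithm~\ref{alg:lazy} does make $\mathcal O(1)$ calls per iteration on average after its initialization.

\vspace{0.2cm}
\noindent{\bf How many gradients the products can save.} The ratio of the optimal total cost to the optimal $\Gc$ is $\Omega(\sqrt\kappa)$ for every $J$. Any method with $\MV=\mathcal O(\Gc)$ therefore loses a factor $\Omega(\sqrt\kappa)$ in gradient complexity. This covers AID with constant $Q$, ITD, and fully first-order methods. The benefit of the $Q$-loop, which \citet{ji2022loops} inferred by comparing upper bounds, is thus a true separation. It also has a limit: no dimension-free number of products brings $\Gc$ below order $\kappa J(1+J)/\epsilon$.

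\vspace{0.2cm}
\noindent{\bf The two extremes.} However small $J>0$ is, the total cost is $\Omega(\kappa/\epsilon)$ in the range \eqref{eq:range}. The reason is that a small Jacobian can still vary at rate $\rho/\mu$. At $J=\kappa$, the $\mathcal O(\kappa^3\epsilon^{-1})$ iteration count of \citet{ji2022loops} cannot be improved by any loops, and the total cost is $\Theta(\kappa^{7/2}\epsilon^{-1})$. The instances behind the total bound have globally Lipschitz $f$ and $\nabla^2g$, so they also lie in the class of \citet{chen2026condition}.

\vspace{0.2cm}
\noindent{\bf Discussion on the scope.} Theorem~\ref{th:lower} concerns deterministic algorithms in unrestricted dimension, and we have not optimized the range \eqref{eq:range}. The bounds on $\It$ and $\Gc$ are for the two products that AID and ITD compute. We do not claim them for an oracle that also applies the transpose of $\nabla_x\nabla_yg$ to vectors in $\mathbb R^p$.

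\section{Conclusion}
We determined the iteration, gradient and total complexity of deterministic bilevel optimization as functions of the response Jacobian. A smaller Jacobian reduces the number of outer iterations down to $J=1$, the total cost down to $J=\kappa^{-1/2}$, and the number of gradients down to $J=\kappa^{-1}$. Beyond these points it gives no further gain at high accuracy. Randomized algorithms and accuracies outside \eqref{eq:range} are not settled here.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Expanded Related Work}
\noindent{\bf Upper bounds.} Complexity guarantees for AID and ITD were developed by \citet{ghadimi2018} and \citet{ji2021,ji2022loops}. \citet{zhou2026} improved single-loop AID to $\mathcal O(\kappa^5\epsilon^{-1})$ and matched the $\Omega(\kappa^2)$ error of single-loop ITD. \citet{ying2026} obtained $\kappa^4$ scaling for single-loop methods with a warm initial inner iterate. The $\widetilde{\mathcal O}(\kappa^{7/2}\epsilon^{-1})$ bound comes from accelerating the inner loop of \citet{chen2025near}; see \citet{chen2026condition}.

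Algorithm~\ref{alg:lazy} is assembled from known ideas. \citet{hao2024} combine normalized outer steps with periodic inner updates. Skipping gradients of the smoother part of an objective is the idea of gradient sliding \citep{lan2016}. Newton correctors are standard in path following \citep{allgower1990}. Our contribution there is the schedule governed by $J$ and its analysis.

\vspace{0.1cm}
\noindent{\bf Lower bounds.} \citet{ji2023lower} treat convex $\Phi$. The closest work is \citet{chen2026condition}, whose bound is tight up to logarithms for quadratic $g$. As they do, we insert an inner chain of length about $\sqrt\kappa$ between consecutive links of a nonconvex chain, a device from minimax optimization \citep{li2021,zhang2021}. We also follow them in using the inner solution to amplify $x$. Zero-chains and the rotation argument follow \citet{nesterov2018} and \citet{carmon2020}. Smooth gates that test the tail of a vector appear in \citet{arjevani2023}. \citet{kwon2024} encode a hard function in the solution of a scalar inner problem to obtain stochastic lower bounds.

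\section{Proof Sketch of Theorem~\ref{th:lower}}
\noindent{\bf Step 1: a chain with a smoothing parameter.} We want an inner coordinate $w$ whose optimal value is a hard function $h$. The inner objective then contains the product $wh$, so third derivatives of $h$ must decay like $1/|w|$. Lemma~\ref{le:chain} constructs such a function.

\vspace{0.1cm}
\noindent{\bf Step 2: a relay of short chains.} One long chain would have a large gradient and hence a large response Jacobian. Lemma~\ref{le:relay} runs many short chains, only one of which is active at a time. A function with curvature $1/\kappa$, which we place in $f$, passes control from each chain to the next.

\vspace{0.1cm}
\noindent{\bf Step 3: masking.} Lemmas~\ref{le:mask} and~\ref{le:instance} hide each link until a signal has crossed a tridiagonal block of the inner problem. Starting the signal takes a gradient call, and carrying it across takes $\Omega(\sqrt\kappa)$ calls.

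\section{Proof of Theorem~\ref{th:upper}}
For fixed $v$, both $\Lambda_x$ and $\Lambda_y$ are $(L+\rho\|v\|)$-Lipschitz in $(x,y)$. Also, $y^*$ is $J$-Lipschitz.

\begin{lemma}\label{le:identity}
For all $x$ and $v$, $\|\nabla\Phi(x)-\Lambda_x(x,y^*(x),v)\|\le J\|\Lambda_y(x,y^*(x),v)\|$. Moreover, $\nabla\Phi$ is $\ell(1+J)^2$-Lipschitz.
\end{lemma}
\begin{proof}
At $(x,y^*(x))$ we have $\nabla\Phi=\Lambda_x+\frac{\partial y^*}{\partial x}\Lambda_y$, because the terms containing $v$ cancel. This proves the first claim. Now let $v$ solve $\Lambda_y(x,y^*(x),v)=0$. Then $\|v\|\le M/\mu$ and $\nabla\Phi(x)=\Lambda_x(x,y^*(x),v)$. Passing to $(x',y^*(x'))$ changes each of $\Lambda_x,\Lambda_y$ by at most $\ell(1+J)\|x'-x\|$. The first claim at $x'$ gives the second.
\end{proof}

Set $r=\sqrt\epsilon/(64\ell J(1+J))$ and $\delta=\ell(1+J)r=\sqrt\epsilon/(64J)$. Since $\epsilon\le J^2M^2$, we have $\delta\le M/64$ and $\rho Jr/\mu\le\ell Jr/M\le1/64$. Call $(y,v)$ \emph{accurate at} $\bar x$ if
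\begin{align}\label{eq:accurate}
\|y-y^*(\bar x)\|\le Jr\qquad\text{and}\qquad\|\Lambda_y(\bar x,y,v)\|\le\delta.
\end{align}

\begin{lemma}\label{le:refresh}
Let $(y,v)$ be accurate at $\bar x$ and let $\|x-\bar x\|\le r$. Then $\|\Lambda_x(x,y,v)-\nabla\Phi(x)\|\le\frac7{64}\sqrt\epsilon$, and lines 4--5 of Algorithm~\ref{alg:lazy}, executed at $x$, produce a pair that is accurate at $x$.
\end{lemma}
\begin{proof}
We have $\mu\|v\|\le\|\nabla_yf(\bar x,y)\|+\delta\le M+LJr+\delta\le2M$. So $\Lambda_x$ and $\Lambda_y$ are $2\ell$-Lipschitz for this $v$. Since $\|y-y^*(x)\|\le2Jr$, Lemma~\ref{le:identity} gives
\[
\|\Lambda_x(x,y,v)-\nabla\Phi(x)\|\le4\ell Jr+J\big(\delta+2\ell(r+2Jr)\big)\le7J\delta=\tfrac7{64}\sqrt\epsilon.
\]
Let $H=\nabla_y^2g(x,y)$. Then $\|\nabla_yg(x,y)-H(y-y^*(x))\|\le\frac\rho2(2Jr)^2$. By \eqref{eq:cheb}, $\|I-\Pi(H)H\|\le\frac18$ and $\|\Pi(H)\|\le\frac9{8\mu}$. The new point $y'$ therefore satisfies
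\[
\|y'-y^*(x)\|\le\frac{2Jr}8+\frac{9}{8\mu}\cdot2\rho(Jr)^2\le Jr.
\]
Hence $\|y'-y\|\le3Jr$ and $\|\Lambda_y(x,y',v)\|\le\delta+2\ell(r+3Jr)\le7\delta$. Line 5 multiplies this residual by a matrix of norm at most $\frac18$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:upper}}
Accelerated gradient descent on $g(0,\cdot)$, started at $0$, has squared distance at most $(1+\kappa)(1-\kappa^{-1/2})^tD_0^2$ to $y^*(0)$ after $t$ steps \citep[Section~2.2]{nesterov2018}. We run it until the first condition in \eqref{eq:accurate} is guaranteed. We then repeat line 5 from $v=0$, whose residual is at most $2M$. This gives an accurate pair at $x_0$ in $\mathcal O(N_0)$ calls.

Since $P_1\beta\le r$, Lemma~\ref{le:refresh} applies inductively at every iteration. The vector $\hat f_x$ is recomputed whenever $y$ changes, and so differs from $\nabla_xf(x_k,y)$ by at most $LP_2\beta\le\sqrt\epsilon/64$. Thus $\|\widehat\nabla\Phi(x_k)-\nabla\Phi(x_k)\|\le\sqrt\epsilon/8$, and a returned point has $\|\nabla\Phi\|^2\le\epsilon$. If iteration $k$ does not return, then
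\[
\Phi(x_{k+1})-\Phi(x_k)\le-\beta\big(\tfrac78-\tfrac18\big)\sqrt\epsilon+\tfrac12\ell(1+J)^2\beta^2\le-\tfrac12\beta\sqrt\epsilon.
\]
The number $K$ of updates is therefore at most $128\ell(1+J)^2\Delta/\epsilon$.

Lines 4--5 run at most $K/P_1\le256\ell J(1+J)\Delta/\epsilon$ times, and each run costs $\mathcal O(1)$ gradients and $\mathcal O(\sqrt\kappa)$ products. Line 7 runs in those iterations and in at most $1+K/P_2\le1+256L\Delta/\epsilon$ others. Line 8 costs $K+1$ products in all. Summing and using $(1+J)^2\le1+2J(1+J)$ completes the proof. \qed

\section{Proof of Theorem~\ref{th:lower}}
Fix a nonincreasing $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac14]$ and $\chi=0$ on $[\frac12,\infty)$. Put $\gamma=2\|\chi'\|_\infty\ge8$. The letter $C$ denotes constants that depend only on $\chi$ and may change from line to line. In particular, they do not depend on any dimension.

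\subsection*{A chain with a smoothing parameter}
Let $m\ge2$, $\xi=(\bar\xi,\xi_m)\in\mathbb R^{m-1}\times\mathbb R$ and $\omega\in\mathbb R$. For $1\le i\le m$, define
\[
A_i=\omega^2(1-\chi(\omega^2))+\sum_{l<i}(\xi_l-1)^2,\qquad B_i=1+\sum_{l\ge i}\xi_l^2,\qquad\chi_i=\chi(A_i/B_i),
\]
and let
\[
S=\sum_{i=1}^m\chi_i\cdot(\xi_i+\gamma),\qquad h(\xi,\omega)=\tfrac12\|\bar\xi\|^2-S.
\]
These functions do not depend on $\omega$ when $|\omega|\le\frac12$.

\begin{lemma}\label{le:chain}
(a) There is a constant $C_0$, depending only on $\chi$, such that $\|\nabla S\|\le C_0\sqrt m$, $\|\nabla^2S\|\le C_0$ and $\|\nabla^3S\|\le C_0/(1+|\omega|)$. Here derivatives are taken in $(\xi,\omega)$.

(b) At $\omega=0$, we have $|\partial_mh+1|\le5\|\nabla_{\bar\xi}h\|$ for every $\xi$.
\end{lemma}
\begin{proof}
Fix a point. The ratio $A_i/B_i$ is nondecreasing in $i$, so $I=\{i:\frac14\le A_i/B_i\le\frac12\}$ is an interval. For $i\notin I$, the function $\chi_i$ is locally constant. If $I$ is empty, all sums over $I$ below vanish. Otherwise write $I=\{i_1,\dots,i_2\}$ and let $D\ge1$ be the value of $B_{i_1}$ at the point. For $i\in I$,
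\begin{align}\label{eq:window}
D\ge B_i\ge2A_i\ge2A_{i_1}\ge D/2,\qquad\text{and}\qquad\sum_{l\in I}\xi_l^2\le D.
\end{align}
Since $(t-1)^2+t^2\ge\frac12$, we have $i_2-i_1\le2(A_{i_2}+B_{i_1}-1)$, so $|I|\le3D$. Also $\omega^2\le\frac12+A_{i_1}\le D$.

(a) Let $i\in I$, and treat $D$ as a constant. The first and second derivatives of $A_i/D$ and $B_i/D$ are bounded by $C/\sqrt D$ and $C/D$. Their third derivatives are bounded by $C/D$ and vanish for $|\omega|\ge1$. The map $(a,b)\mapsto\chi(a/b)$ has bounded derivatives on $[0,\frac12]\times[\frac12,1]$. Using $1+|\omega|\le2\sqrt D$, the chain rule gives
\[
\|\nabla\chi_i\|\le\frac C{\sqrt D},\qquad\|\nabla^2\chi_i\|\le\frac CD,\qquad\|\nabla^3\chi_i\|\le\frac C{D(1+|\omega|)}.
\]
For a unit direction $e$ and $k=1,2,3$,
\[
\partial_e^kS=\sum_{i\in I}(\xi_i+\gamma)\,\partial_e^k\chi_i+k\sum_{i=1}^me_i\,\partial_e^{k-1}\chi_i.
\]
In the first sum, $\sum_I|\xi_i+\gamma|\le\sqrt{|I|D}+\gamma|I|\le C\min\{\sqrt{mD},D\}$. The second sum is at most $\sqrt m$ in absolute value for $k=1$. For $k\ge2$ it runs over $I$ only, and $\sum_I|e_i|\le\sqrt{3D}$. This proves the three bounds for $\partial_e^kS$. The norm of a symmetric tensor is attained on the diagonal, so (a) follows.

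(b) If $A_m/B_m\le\frac14$, every $\chi_i$ equals $1$ and has zero gradient, so $\partial_mh=-1$. Otherwise let $k$ be the first index with $A_k/B_k>\frac14$. Put
\[
\nu_i=2|\chi'(A_i/B_i)|\,(\xi_i+\gamma)/B_i,\qquad\sigma=1+\sum_i\nu_i.
\]
Only indices $i\in I$ with $i\ge k$ contribute. By $\xi_i+\gamma\ge-\xi_i^2/(4\gamma)$ and \eqref{eq:window}, the negative parts of the $\nu_i$ sum to at most $\|\chi'\|_\infty/\gamma=\frac12$. Hence $\sigma\ge\frac12$ and $\sum_i|\nu_i|\le\sigma$.

For $l<k$ we have $\chi_l=1$, and differentiation gives $\partial_lh=\sigma(\xi_l-1)$. Therefore
\[
\|\nabla_{\bar\xi}h\|\ge\sigma\sqrt{A_k}\ge\tfrac\sigma2\sqrt{B_k}\ge\max\big\{\tfrac14,\tfrac\sigma2|\xi_m|\big\}.
\]
Finally, $\partial_mh=-\chi_m-\xi_m\sum_i\nu_iA_i/B_i$. So $|\partial_mh+1|\le1+\frac\sigma2|\xi_m|\le5\|\nabla_{\bar\xi}h\|$.
\end{proof}

\subsection*{A relay of short chains}
Set
\[
m=\lceil\kappa^2\rceil,\qquad R=8(\gamma+C_0)\sqrt m,\qquad\lambda=2\gamma R\sqrt\kappa.
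\]
Then $4\kappa\le R\le C\kappa$ and $R\le\lambda\le R^2/4$. Let $T\ge1$ and $d=mT$. From now on $\xi=(\xi^1,\dots,\xi^T)\in\mathbb R^d$, with groups $\xi^j=(\bar\xi^j,\tau_j)\in\mathbb R^{m-1}\times\mathbb R$. Write $t_j=\tau_j/\lambda$ and $t_0=2$, and define
\begin{align*}
G_j(t)&=\big(1-\chi(t_{j-1}^2/4)\big)\,\chi\Big(\sum_{l\ge j}t_l^2\Big),\qquad
\Gamma_j=G_j(t)\,\chi(\|\bar\xi^j\|^2/R^2)\,\chi(\omega^2/R^2),\\
U(\xi,\omega)&=\sum_{j=1}^T\Gamma_j\cdot\big(h(\xi^j,\omega)-R^2\big),\qquad
F(\xi)=\sum_{j=1}^T\Big(\frac{\lambda^2}\kappa\phi(t_j)+\varrho(\|\bar\xi^j\|)\Big).
\end{align*}
Here $\phi(0)=\varrho(0)=0$ and
\[
\phi'(t)=\operatorname{sign}(t-2)\min\{1,|t|,|t-2|\},\qquad\varrho'(r)=\min\{1,(r-R/4)_+/\kappa\}.
\]
Let $\Psi(\xi)=F(\xi)+U(\xi,0)$.

\begin{lemma}\label{le:relay}
(a) We have $\|\nabla^kU\|\le CR^{2-k}$ for $k=0,1,2$, and $\|\nabla^3U\|\le C/(1+|\omega|)$. Moreover $U=0$ for $|\omega|\ge R$, and $U(\xi,\omega)=U(\xi,0)$ for $|\omega|\le\frac12$.

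(b) $\nabla F$ is $\kappa^{-1}$-Lipschitz, $\|\nabla F\|^2\le Cd/\kappa$, and $\Psi(0)-\inf\Psi\le Cd$.

(c) If $\tau_T=0$, then $\|\nabla\Psi(\xi)\|\ge\frac16$.
\end{lemma}
\begin{proof}
Write $h_j=h(\xi^j,\omega)$.

(a) On the support of $G_j$ we have $|t_{j-1}|\ge1$ and $\sum_{l\ge j}t_l^2\le\frac12$. These supports are therefore pairwise disjoint, and it suffices to bound one term. Since $\lambda\ge R$, we have $\|\nabla^k\Gamma_j\|\le CR^{-k}$ for $k\le3$. On the support of $\Gamma_j$ we have $\|\bar\xi^j\|^2\le R^2/2$, $|\omega|\le R$ and $|S|\le\sqrt mR+\lambda+\gamma m\le\frac34R^2$. Hence, on this support,
\begin{align}\label{eq:negative}
-2R^2\le h_j-R^2\le0\qquad\text{and}\qquad\|\nabla h_j\|\le2R.
\end{align}
The derivative bounds follow from the product rule and Lemma~\ref{le:chain}(a). The other two claims hold by construction.

(b) The function $\phi'$ is $1$-Lipschitz, $\varrho'$ is $\kappa^{-1}$-Lipschitz, and $0\le\varrho'(r)/r\le\kappa^{-1}$. This gives the smoothness of $F$. Next, $\|\nabla F\|^2\le T(\lambda^2/\kappa^2+1)\le Cd/\kappa$. Since $\min\phi=-1$, the gap is at most $T\lambda^2/\kappa+2R^2\le Cd$.

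(c) Suppose $\tau_T=0$ and $\|\nabla\Psi(\xi)\|<\frac16$. Fix $j$, let $r=\|\bar\xi^j\|$, and let $\partial_r$ be the radial derivative in $\bar\xi^j$. If $r\ge R/4$, then $\partial_rh_j\ge r-C_0\sqrt m\ge0$. Together with $\partial_r\Gamma_j\le0$ and \eqref{eq:negative}, this gives $\partial_r\Psi\ge\varrho'(r)$. As $\varrho'=1$ on $[R/2,\infty)$, we must have $r<R/2$.

So $\Gamma_j=G_j$ near $\xi$, and $\nabla_{\bar\xi^j}\Psi$ is the sum of $G_j\nabla_{\bar\xi}h_j$ and the gradient of $\varrho(\|\bar\xi^j\|)$. These two vectors have nonnegative inner product, because the second is radial and vanishes for $r\le R/4$. Hence $G_j\|\nabla_{\bar\xi}h_j\|<\frac16$, and Lemma~\ref{le:chain}(b) yields
\begin{align}\label{eq:push}
G_j\,|\partial_mh_j+1|<\tfrac56\qquad\text{for every }j.
\end{align}

Direct differentiation gives $\|\nabla G_j\|\le2\gamma$. Since at most one gate is active, \eqref{eq:negative} and \eqref{eq:push} imply
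\[
\|\nabla_\tau U\|\le2+2R^2\cdot2\gamma/\lambda=2+2R/\sqrt\kappa.
\]
On the other hand, $\|\nabla_\tau F\|\ge\frac\lambda\kappa\min\{1,\operatorname{dist}(t,\{0,2\}^T)\}$. If this distance were at least $\frac12$, we would have $\|\nabla_\tau F\|\ge8R/\sqrt\kappa$ and so $\|\nabla\Psi\|>1$. Thus $\|t-t^\circ\|<\frac12$ for some $t^\circ\in\{0,2\}^T$, and $t^\circ_T=0$.

Put $t_0^\circ=2$, and let $j-1$ be the last index at which $t^\circ$ equals $2$. Then $j\le T$, $G_j\equiv1$ near $t$, and $\phi'(t_j)\le0$. By \eqref{eq:push}, $\partial_{\tau_j}\Psi\le\partial_mh_j<-\frac16$, a contradiction.
\end{proof}

\subsection*{The masking term}
Let $\theta\in(0,1]$, and let $\eta\in\mathbb R^d$ be grouped in the same way as $\xi$. The function $\varsigma(t)=t\chi(t^2/16)$ has compact support and equals $t$ on $[-2,2]$. With $A_i^j,B_i^j$ denoting $A_i,B_i$ at $(\xi^j,\omega)$, define
\[
V(\xi,\eta,\omega)=\sum_{j=1}^T\Gamma_j\sum_{i=2}^m\chi(A_i^j)\,\chi(B_i^j-1)\,\frac{\xi_i^j}{\xi_{i-1}^j}\,\varsigma(\theta\xi_{i-1}^j-\eta_{i-1}^j).
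\]
A term is understood to be zero where $A_i^j>\frac12$. Elsewhere $\xi^j_{i-1}\in[\frac14,2]$, so $V$ is smooth. Below, a single subscript numbers the coordinates of $\xi$ or $\eta$ consecutively from $1$ to $d$.

\begin{lemma}\label{le:mask}
(a) $V$ and its derivatives up to order three are bounded by $C$. Moreover $V=0$ if $|\omega|\ge1$ or $\eta=\theta\xi$.

(b) Let $0\le k<d$, and suppose $\xi_l=0$ for all $l>k$. Then
\[
\partial_{\xi_l}F=0\quad(l>k),\qquad\partial_{\xi_l}U=\partial_{\xi_l}V=0\quad(l>k+1),\qquad\partial_{\eta_l}V=0\quad(l\ge k).
\]

(c) If, in addition, $m$ does not divide $k$ and $\eta_k=0$, then $\partial_{\xi_{k+1}}(\theta U+V)=0$.
\end{lemma}
\begin{proof}
(a) On the support of term $(j,i)$ we have $A_i^j\le\frac12$ and $B_i^j\le\frac32$. There $|\omega|<1$, and every factor has bounded derivatives. If a point lies in the supports of terms $i<i'$ of one group, then $\frac12(i'-i)\le A^j_{i'}+B^j_i-1\le1$. So at most three terms matter at any point. The last claim follows from $\varsigma(0)=0$.

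(b) The claim for $F$ holds because $\phi'(0)=0$ and $\varrho(\|\cdot\|)$ is radial. The variable $\eta_l$ occurs only in a term with the factor $\xi_{l+1}$, which gives the claim for $\eta$.

Let coordinate $k+1$ be position $i$ of group $j$. Then $\tau_{j'}=0$ for $j'\ge j$, so $\Gamma_{j'}$ vanishes near the point for $j'>j$. In group $j$, the terms of $S$ and $V$ with index $i'>i$ also vanish near the point, because $A^j_{i'}\ge1$ and $B^j_{i'}=1$. Everything that remains is even in each $\xi_l$ with $l>k$, except for the explicit occurrences of $\xi_i^j$ in the $i$-th terms of $S$ and $V$. This proves (b).

(c) Now $i\ge2$ and $B_i^j=1$. The two explicit occurrences give
\[
\partial_{\xi_{k+1}}(\theta U+V)=\Gamma_j\,\chi(A_i^j)\Big(-\theta+\frac{\varsigma(\theta\xi_k-\eta_k)}{\xi_k}\Big).
\]
If $\chi(A_i^j)\ne0$, then $\theta\xi_k\in(0,2]$, and the bracket vanishes at $\eta_k=0$.
\end{proof}

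\subsection*{Two bilevel instances}
Let $n=\lfloor\sqrt\kappa/9\rfloor\ge1$. Let $\mathcal L$ be the tridiagonal matrix of order $3n-1$ with $2$ on the diagonal and $-1$ next to it. Its eigenvalues lie in $[4/(9n^2),4]$, and $(\mathcal L^{-1})_{il}=i(3n-l)/(3n)$ for $i\le l$. Let $a$ and $b$ be the indicator vectors of $\{1,\dots,n\}$ and $\{2n,\dots,3n-1\}$, divided by $\sqrt n$. Then $b^\top\mathcal L^{-1}a=(n+1)^2/12$. So $H_0=5\mu n^2\mathcal L$ satisfies
\begin{align}\label{eq:block}
2\mu I\preceq H_0\preceq\tfrac14I,\qquad\psi:=b^\top H_0^{-1}a\ge\frac1{60\mu}.
\end{align}
Both instances have $x\in\mathbb R^d$, and use a length scale $s$ fixed below.

\vspace{0.1cm}
\noindent{\bf Instance A.} Let $\iota=J/250$ and $\theta=\iota/(1+\iota)$. The inner variable is $y=(u,\zeta_1,\dots,\zeta_d,w)$, with $u\in\mathbb R^d$, $\zeta_k\in\mathbb R^{3n-1}$ and $w\in\mathbb R$. Put $\xi=(x+u)/s$, $\eta_k=b^\top\zeta_k/s$, $W=\theta U+V$, and
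\[
g_0=\mu\|u\|^2-2\mu\iota\,x^\top u+\sum_{k=1}^d\Big(\frac12\zeta_k^\top H_0\zeta_k-\frac\iota\psi\,x_k\,a^\top\zeta_k\Big).
\]

\noindent{\bf Instance B.} Let $\iota=0$ and $\theta=1$. The inner variable is $y=w\in\mathbb R$. Put $\xi=x/s$, $W=U$ and $g_0=0$.

\vspace{0.1cm}
In both cases let $\omega=w/s$ and
\[
f=\tfrac12\big(w+\alpha s\theta F(\xi)\big),\qquad g=g_0+\mu E^2,\qquad E=w-\alpha sW,
\]
where, for numerical constants $c_0,c_1\in(0,1)$,
\[
\alpha=\frac{24\sqrt\epsilon}{\theta(1+\iota)},\qquad s=\frac{\mu\alpha}{c_0},\qquad T=\Big\lfloor\frac{c_1}{\alpha s\theta m}\Big\rfloor.
\]

\begin{lemma}\label{le:instance}
Choose $c_0,c_1$ small enough, and then $c$ in \eqref{eq:range} small enough. Then both instances belong to $\mathcal P(\kappa,J)$, and $f$ and $\nabla^2g$ are $1$-Lipschitz. Moreover $\|\nabla\Phi(x)\|^2\ge4\epsilon$ whenever $x_d=0$. We have $d=\Omega(\kappa J(1+J)/\epsilon)$ in Instance A and $d=\Omega(\kappa/\epsilon)$ in Instance B.
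\end{lemma}
\begin{proof}
Let $\Xi=\alpha(1+\theta R^2)$. By \eqref{eq:range}, $\Xi\le C\sqrt\epsilon\,(J^{-1}+\kappa^2)\le Cc$. For small $c$ this gives $s\le\Xi/c_0\le1$ and $\alpha s\theta m\le\Xi^2/c_0\le c_1$. So $T\ge1$ and $c_1/2\le\alpha s\theta d\le c_1$. Substituting $\alpha$ and $s$ gives $d=\Theta(\kappa\theta(1+\iota)^2/\epsilon)$, which is the claimed order in both cases.

\emph{Regularity of $g$.} Lemmas~\ref{le:relay}(a) and~\ref{le:mask}(a) give, with derivatives in $(\xi,\eta,\omega)$,
\[
\alpha\big(|W|+\|\nabla W\|+(1+|\omega|)\|\nabla^2W\|\big)\le C\Xi,\qquad
\|\nabla^2W\|+(1+|\omega|)\|\nabla^3W\|\le C.
\]
The linear map $(x,y)\mapsto(\xi,\eta,\omega)$ has norm at most $\sqrt2/s$. Let $e_w$ be the coordinate vector of $w$. For small $c$ we have $|E|\le s(1+|\omega|)$, and therefore, with derivatives in $(x,y)$,
\[
\|\nabla E-e_w\|+|E|\,\|\nabla^2E\|\le C\Xi,\qquad\|\nabla^2E\|+|E|\,\|\nabla^3E\|\le C\alpha/s.
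\]
It follows that
\begin{align*}
\|\nabla^2(\mu E^2)-2\mu e_we_w^\top\|&\le C\mu\Xi\le\mu,\\
\|\nabla^3(\mu E^2)\|&\le2\mu\big(3\|\nabla E\|\,\|\nabla^2E\|+|E|\,\|\nabla^3E\|\big)\le C\mu\alpha/s=Cc_0\le1.
\end{align*}
By \eqref{eq:block}, the quadratic $g_0+\mu w^2$ is $2\mu$-strongly convex in $y$, and its Hessian has norm at most $\frac14+62\mu\iota\le\frac12$. Hence $g$ is $\mu$-strongly convex in $y$, and $\nabla g$ and $\nabla^2g$ are $1$-Lipschitz.

\emph{The inner solution.} In Instance A, $g_0$ is minimized by $u^*=\iota x$ and $\zeta_k^*=(\iota/\psi)x_kH_0^{-1}a$. There $\xi=(1+\iota)x/s$ and $\eta=\theta\xi$, so $V=0$. In both instances set
\[
w^*=\alpha s\theta\,U\big((1+\iota)x/s,\,0\big).
\]
Then $|w^*/s|\le C\Xi\le\frac12$, so $E=0$ by Lemma~\ref{le:relay}(a). This point minimizes both terms of $g$, and hence equals $y^*(x)$. In particular $\|y^*(0)\|\le s/2\le1$. By \eqref{eq:block} and \eqref{eq:range},
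\[
\Big\|\frac{\partial y^*}{\partial x}\Big\|\le\iota+30\iota+\alpha\theta(1+\iota)\,CR\le\frac{31}{250}J+C\kappa\sqrt\epsilon\le J.
\]

\emph{The outer function.} By Lemma~\ref{le:relay}(b), $\nabla f$ is Lipschitz with constant at most $\alpha\theta\mu/s=c_0\theta\le1$. Also $\|\nabla f\|\le\frac12+C\alpha\theta\sqrt{\mu d}\le\frac12+C\sqrt{c_1}\le1$. Finally,
\[
\Phi(x)=\tfrac12\alpha s\theta\,\Psi\big((1+\iota)x/s\big).
\]
Its initial gap is at most $C\alpha s\theta d\le Cc_1\le1$. If $x_d=0$, Lemma~\ref{le:relay}(c) gives $\|\nabla\Phi(x)\|\ge\alpha\theta(1+\iota)/12=2\sqrt\epsilon$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:lower}}
\noindent{\bf Reduction to discovered coordinates.} Call a coordinate of an instance \emph{discovered} once it has been nonzero in an oracle answer. We first show that all queries, and the output, may be assumed to be supported on discovered coordinates.

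Let $\bar N<\infty$ bound the number of calls, and let $q_0$ be the inner dimension of the instance. For matrices $O_x\in\mathbb R^{(d+\bar N+1)\times d}$ and $O_y\in\mathbb R^{(q_0+2\bar N)\times q_0}$ with orthonormal columns, the pair
\[
\tilde f(x,y)=f(O_x^\top x,O_y^\top y),\qquad
\tilde g(x,y)=g(O_x^\top x,O_y^\top y)+\tfrac\mu2\|y-O_yO_y^\top y\|^2
\]
belongs to $\mathcal P(\kappa,J)$ and has objective $\Phi(O_x^\top x)$. We choose the columns while the algorithm runs. A column is fixed when its coordinate is discovered, and is taken orthogonal to the columns already fixed and to all vectors submitted so far. At the end, the remaining columns are chosen in the same way, and those of $O_x$ are also taken orthogonal to the output. Each call submits one outer and at most two inner vectors, so the dimensions suffice.

With these choices, $O_x^\top x$, $O_y^\top y$ and $O_y^\top v$ vanish on all coordinates that are undiscovered at the time of the call. Each answer depends only on the columns fixed up to and including that call, so the run is consistent with the final pair. By Lemma~\ref{le:instance}, a correct algorithm must discover $x_d$.

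We also use the following fact. A product call returns a block of $\frac{\mathrm d}{\mathrm dt}\nabla g(x,y+tv)|_{t=0}$, and $y+tv$ is supported on discovered coordinates. So if a component of $\nabla g$ vanishes on the span of the discovered coordinates, it vanishes in every product as well.

\vspace{0.2cm}
\noindent{\bf Counting in Instance A.} Let the \emph{level} be the largest $k$ such that $x_k$ or $u_k$ is discovered, or $0$ if there is none. Suppose the level is $k<d$ and no coordinate of any $\zeta_l$ with $l>k$ is discovered. This holds at the start. On the span of the discovered coordinates, Lemma~\ref{le:mask}(b) gives
\begin{align}
\partial_{x_l}f=\partial_{u_l}f=0,\qquad
\partial_{x_l}g=\partial_{u_l}g&=-2\mu\alpha E\,\partial_{\xi_l}W&&(l>k),\label{eq:next}\\
\nabla_{\zeta_l}f=0,\qquad
\nabla_{\zeta_l}g&=H_0\zeta_l-(\iota/\psi)\,x_l\,a&&(l\ge k).\label{eq:zeta}
\end{align}
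The right side of \eqref{eq:next} vanishes for $l>k+1$, and that of \eqref{eq:zeta} vanishes for $l>k$. So the supposition persists, and each call raises the level by at most one. Moreover, the block $\zeta_k$ is entirely undiscovered when the level first becomes $k$.

Let $1\le k<d$ not be divisible by $m$. By Lemma~\ref{le:mask}(c), the level stays at $k$ until some coordinate of $\zeta_k$ in the support of $b$ is discovered. By \eqref{eq:zeta}, the $\zeta_k$-component of a Hessian-vector product at level $k$ is $H_0v_{\zeta_k}$, and a Jacobian-vector product has no inner components. So the first discovery in $\zeta_k$ requires a gradient call with $x_k\ne0$, and it reveals only coordinates $1,\dots,n$. Since $H_0$ is tridiagonal, at least $n$ more calls are needed to reach coordinate $2n$.

Each such level therefore costs more than $n$ calls. One of them is a gradient call at a point $x$ whose last nonzero coordinate is $k$. There are $d-T\ge d/2$ such levels, so
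\begin{align}\label{eq:boundA}
\min\{\It(\epsilon),\Gc(\epsilon)\}=\Omega\Big(\frac{\kappa J(1+J)}\epsilon\Big),\qquad
\Gc(\epsilon)+\MV(\epsilon)=\Omega\Big(\frac{\kappa^{3/2}J(1+J)}\epsilon\Big).
\end{align}

\vspace{0.2cm}
\noindent{\bf Counting in Instance B.} By Lemma~\ref{le:mask}(b), a call at a point $x$ whose last nonzero coordinate is $k$ discovers no $x_l$ with $l>k+1$. To discover $x_d$, the algorithm must make such a call for every $k=1,\dots,d-1$. Hence
\begin{align}\label{eq:boundB}
\Gc(\epsilon)+\MV(\epsilon)\ge\It(\epsilon)\ge d-1=\Omega(\kappa/\epsilon).
\end{align}

\vspace{0.2cm}
\noindent{\bf Combining the bounds.} The class also contains the problems with $g=\frac12y^2$ and $f=f(x)$, where $f$ is $1$-smooth and $f(0)-\inf f\le1$. On these, product calls carry no information. By Theorem~1 of \citet{carmon2020}, every deterministic algorithm needs $\Omega(1/\epsilon)$ evaluations of $(f,\nabla f)$, for some such $f$, to reach $\|\nabla f\|^2\le\epsilon$. So $\Gc(\epsilon)=\Omega(1/\epsilon)$. Combining this with \eqref{eq:boundA}, \eqref{eq:boundB} and $(1+J)^2\le1+2J(1+J)$ proves the three bounds. \qed

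\end{document}
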